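# Hybrids of additive and latent factor models: removing a bounded confounder at nearly the root-$n$ rate under normal mixture errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a hidden scalar factor drives both the response and covariates with independent normal errors, an additive model becomes the single index additive model (SiAM) of Ma, Lian, Liang and Carroll. For other errors, the index term becomes an unknown bias function of all the covariates. We estimate this function at the rate $n^{-1/2+o(1)}$ with a fixed number of covariates, and without instruments, sparsity or smoothness of the covariate effects.

We assume a linear factor model whose loadings are nonzero and satisfy the Anderson–Rubin condition. The factor is bounded, has a density, and enters the response through a bounded additive term. Each error is a normal variable plus a bounded one, and all these distributions are unknown. The effects grow at most polynomially. They may interact, provided the covariates outside each interaction have loadings of full rank. With one factor, this excludes only the interaction of all the covariates.

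The rate holds modulo an explicit finite dimensional space of polynomials. This space consists of the constants if the covariates with non-normal errors have loadings of full rank, and two-step estimators then have an oracle property. Two lower bounds show that in general only logarithmic rates are possible for the polynomial part, or when the error densities are merely finitely smooth.

**MSC 2020 subject classifications:** Primary 62G08; secondary 62G20, 62H25, 62D20.

**Keywords and phrases:** Additive models, factor models, hidden confounding, identifiability, oracle estimator, single index models.

## 1. Introduction

Additive models and their extensions by interactions are popular because each fitted function can be read as an effect. That reading fails when an unobserved variable $H\in\mathbb R^d$ influences both the covariates $X\in\mathbb R^p$ and the response. A standard description of this situation is

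$$Y=m(X)+g(H)+\varepsilon,\qquad X=\Gamma H+U, \tag{1}$$

where $H$ and the coordinates of $U$ are independent. The data reveal

$$E(Y\mid X=x)=m(x)+b(x),\qquad b(x)=E\{g(H)\mid X=x\}, \tag{2}$$

and the task is to separate the effect $m$ from the bias $b$.

Ma, Lian, Liang and Carroll [11] introduced SiAM, the sum of an additive function and a single index function. If $m$ is additive, $d=1$ and $U$ is normal, then (2) is exactly a SiAM, because the posterior of $H$ depends on $X$ through one linear combination. Their identifiability theorem separates the two parts except for a linear term, which their canonical form assigns by convention. They also asked whether the two kinds of unknown function should be treated alike, and what the hybrid costs when a simpler model is true.

For unknown error distributions, $b$ depends on all $p$ covariates through $g$, the law of $H$, and $p$ error laws. Three questions arise. (i) Can $b$ be separated from $m$ stably, and for which interactions in $m$? (ii) How fast can $b$ be estimated, given that deconvolving a normal error generally has logarithmic rates [3]? (iii) Can $m$ be estimated as well as if $b$ were known?

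Wang and Blei [18] proposed using the dependence among several causes to adjust for $H$. D'Amour [4] showed that this need not identify the effects, already in a normal factor model. Miao et al. [12] restore identification with auxiliary variables, or by assuming that at least half of the confounded treatments have no effect. Saha, Bates and Shah [14] treat a categorical confounder. The closest estimation theory is that of Scheidegger, Guo and Bühlmann [15], for sparse additive $m$, linear $g$ and dense confounding; see also [19]. There the influence of the confounder is controlled by letting $p$ grow. We know of no earlier rate for (1) with fixed $p$, a continuous confounder, and nonparametric $m$, $g$ and error laws.

We answer the three questions when $H$ is bounded and has a density, $g$ is bounded, the errors are normal location mixtures with bounded mixing laws, and $\Gamma$ satisfies rank conditions. Modulo an explicit finite dimensional space of polynomials, the separation is Lipschitz stable and $b$ is estimable at the rate $n^{-1/2+o(1)}$, however rough $m$ is. When that space contains only constants, the oracle property follows. The analogous rate is known for the *density* of a normal mixture [6]. The difficulty here is that $b$ is observed only after an unknown member of an infinite dimensional space has been added to it.

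Several ingredients are classical. Non-normality is a source of identification in errors-in-variables models [13, 16], and the condition on the loadings is from [1]. We also use compactness to show that a sum of function spaces is closed, as in [2, Appendix A.4], and we divide entire functions in the manner of [7].

Section 2 gives the stability theorem, and Section 3 defines the estimator. Section 4 contains the upper and lower bounds, Section 5 the two-step procedure, and Section 6 the limitations. The Appendix contains the conditions and proofs.

## 2. The models and identifiability

Let $\mathcal S$ be a nonempty family of subsets of $\{1,\dots,p\}$ that is closed under taking subsets. Let $\mathcal M$ consist of the measurable functions $\sum_{S\in\mathcal S}m_S(x_S)$. The additive model corresponds to the sets of size at most one. Write $\gamma_j^\top$ for the rows of $\Gamma$, and $\Gamma_{-S}$ for the matrix of rows outside $S$.

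We work under Conditions (C1)–(C4) of Appendix A.1. In brief:

- $U_j=\sigma_jZ_j+V_j$, with $Z_j$ standard normal and $V_j$ bounded.
- $H$ and $g$ are bounded, $H$ has a density, and $m\in\mathcal M$ grows at most polynomially.
- $\Gamma$ has nonzero rows and satisfies the Anderson–Rubin condition.
- $\Gamma_{-S}$ has rank $d$ for every $S\in\mathcal S$.

Let $f$ and $q$ be the densities of $X$ and $U$. Put $\mathcal Fu(\xi)=\int e^{i\xi^\top x}u(x)\,dx$ and $F=\mathcal Fq$, and let $\|\cdot\|$ denote the Lebesgue $L_2$ norm. Since $(bf)(x)=\int g(h)q(x-\Gamma h)\,\pi(dh)$, where $\pi$ is the law of $H$, the function $bf$ belongs to

$$\mathcal N=\{N\in L_2(\mathbb R^p):\ \mathcal FN(\xi)=R(\Gamma^\top\xi)F(\xi)\text{ for some measurable }R\}.$$

Thus the index structure of SiAM survives in the frequency domain. Let $\Sigma=\operatorname{diag}(\sigma_j^2)$ and $W=\Sigma^{-1}\Gamma$, and define

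$$\mathcal K=\{a\in\mathcal M:\ a\text{ is a polynomial in }W^\top x\text{ that does not involve }x_j\text{ whenever }V_j\text{ is nondegenerate}\}.$$

**Theorem 2.1.** *Under (C1), (C3) and (C4), the space $\mathcal K$ is finite dimensional, and the following hold.*

*(i) For $N\in L_2$, we have $N\in\mathcal N$ and $N/f\in\mathcal M$ if and only if $N/f\in\mathcal K$.*

*(ii) There is a constant $C$ such that, for all $N\in\mathcal N$,*

$$\inf_{a\in\mathcal K}\|N-af\|\le C\inf_{m\in\mathcal M}\|N-mf\|.$$

**Remark 1.** If the rows $\gamma_j$ with nondegenerate $V_j$ span $\mathbb R^d$, then $\mathcal K$ consists of the constants. For $d=1$, one non-normal error is enough. If instead $d=1$, all errors are normal and $\mathcal M$ is additive, then $\mathcal K$ consists of the affine functions of the SiAM index.

**Remark 2.** For $d=1$ and $p\ge3$ nonzero loadings, (C4) excludes only $S=\{1,\dots,p\}$. This is sharp, since in that case $b\in\mathcal M$ and nothing can be separated. For loadings in general position, all interactions of order $k$ are allowed once $p\ge\max(k+d,2d+1)$.

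## 3. Estimation

Given independent observations $(X_i,Y_i)$, $i=1,\dots,n$, put

$$\widehat\Phi(\xi)=\frac1n\sum_{i=1}^ne^{i\xi^\top X_i},\qquad \widehat\Psi(\xi)=\frac1n\sum_{i=1}^nY_ie^{i\xi^\top X_i}.$$

A *candidate* is a choice of $\Gamma'$, $m'$, $g'$ and laws for $H'$ and $U'$ that obeys the restrictions in (C1) and (C2). It determines a density $f'$ and a bias $b'$. Throughout, primes mark candidates. With $\tau_n=(\log n)^2$, define

$$\mathcal L_n=\int_{|\xi|\le\tau_n}\Big[\,|\widehat\Phi-\mathcal Ff'|^2+|\widehat\Psi-\mathcal F\{(m'+b')f'\}|^2\Big]d\xi. \tag{3}$$

The estimator $\widehat b$ is the bias of a candidate that minimizes (3) to within $1/n$. The transforms in (3) lie in a separable space, so this candidate can be selected measurably from a countable list. No smoothness parameter for $m$ or $g$ is needed.

## 4. Asymptotic properties

Call the loadings and the laws of $H$ and $U$ the *design*. Let $\Theta_0$ be a compact set of designs that satisfy (C1), (C3) and (C4), on which $\dim\mathcal K$ is constant. Any single such design qualifies.

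**Theorem 4.1.** *There is a constant $C$ such that, for all $n\ge3$, all designs in $\Theta_0$ and all outcome models satisfying (C2),*

$$E\Big[\inf_{a\in\mathcal K}\ \sup_{x\in\mathbb R^p}f(x)^2\{\widehat b(x)-b(x)-a(x)\}^2\Big]\le r_n^2,\qquad r_n=Cn^{-1/2}\exp\{C(\log n)^{2/3}\}.$$

Since $f$ is continuous and positive, the rate $r_n=n^{-1/2+o(1)}$ holds uniformly on compact sets. The exponent depends on neither $p$, $d$ nor the order of the interactions.

**Remark 3.** The exponent $1/2$ is optimal. Take $m=0$ and standard normal $\varepsilon$, and compare $g=0$ with $g(h)=n^{-1/2}h_1$. The Kullback–Leibler divergence between the samples is bounded. The function $E(H_1\mid X=x)$ is bounded and nonconstant, so it lies outside $\mathcal K$.

The next theorem shows that the quotient by $\mathcal K$ cannot be dropped, and that the condition on the errors cannot be replaced by finite smoothness.

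**Theorem 4.2.** *Let $d=1$ and let $\mathcal M$ be additive. Fix a design satisfying (C1) and (C3) in which $H$ has density proportional to $\exp\{-1/(1-h^2)\}$ on $(-1,1)$, and take the bound $M$ in (C2) large enough. There are a model $P_0$ with this design and $m=g=0$, and models $P_n$ satisfying (C2), such that $\|P_n^{\otimes n}-P_0^{\otimes n}\|_{TV}\to0$ while*

$$\inf_{c_*\in\mathbb R}\|m_n-c_*\|_{L_2([0,1]^p)}\ge c(\log n)^{-\kappa},$$

*in each of the following cases.*

*(i) All errors are normal, $P_n$ has the same design, $m_n\in\mathcal K$, and $\kappa=2$.*

*(ii) The errors are arbitrary under (C1), $s\ge1$ is any integer, and $\kappa=4s+4$. The design of $P_n$ differs only in that the density of $U_1$ is multiplied by $1+\zeta_n$. The functions $\zeta_n$, $g_n$ and $m_n$ tend to zero uniformly with all derivatives up to order $s$.*

In either case, no estimator of $m$ attains a polynomial rate uniformly over these models.

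## 5. Inference for nonparametric functions

### 5.1. Oracle estimator

An oracle who knew $b$ would form $Y_i-b(X_i)$, whose regression function is $m$. Fix a compact cube $\mathcal C$. On it, $f$ is bounded away from zero and infinity, so the usual theory of additive and interaction models applies. Let $\widehat m^{\rm OR}$ be an estimator computed from the oracle responses with $X_i\in\mathcal C$.

### 5.2. Two-step estimator

Let $\widehat m^{\rm TS}$ be the same estimator computed from $Y_i-\widehat b(X_i)$. No sample splitting is required.

**Theorem 5.1.** *Assume (C1)–(C4), and suppose $\mathcal K$ consists of the constants.*

*(i) For least squares over any linear space containing the constants,*

$$\inf_{c_*}\|\widehat m^{\rm TS}-\widehat m^{\rm OR}-c_*\|_n=O_p(r_n),$$

*where $\|\cdot\|_n$ is the empirical $L_2$ norm of the observations in $\mathcal C$.*

*(ii) For a linear smoother of a centered component or contrast, with weights $w_i(x)$ that depend only on the covariates and sum to zero,*

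$$\sup_x|\widehat m^{\rm TS}(x)-\widehat m^{\rm OR}(x)|\le O_p(r_n)\sup_x\sum_i|w_i(x)|.$$

**Remark 4.** With $r$-smooth components and bounded conditional variance, oracle regression splines attain $n^{-r/(2r+1)}$ in additive models and $n^{-r/(2r+k)}$ with interactions of order $k$ [8, 17]. By (i), the two-step fit has the same rates up to its intercept. If the absolute weights sum to $n^{o(1)}$, then (ii) transfers every pointwise or uniform limit law of the oracle on a scale $n^{-\kappa}$ with $\kappa<1/2$. This includes the limit laws on which confidence bands are based.

## 6. Discussion

Under (C1)–(C4), the two parts of the hybrid (2) behave very differently. The latent part is nearly parametric modulo $\mathcal K$, although $g$ is only measurable. When $\mathcal K$ is trivial, allowing for it has no first order effect on nonparametric estimation of $m$. Theorem 4.2 shows that this depends on the analytic structure of the errors.

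We have assumed that $d$ and the bound $M$ are known, that $H$ is bounded, and that $H$ does not modify the effects of $X$. The criterion (3) is not convex, and we make no claim about efficient computation. We have also not determined the exact subpolynomial factor in $r_n$.

## Appendix

### A.1. Assumptions

Fix $M\ge1$.

**(C1)** $H,Z_1,\dots,Z_p,V_1,\dots,V_p$ are independent, each $Z_j$ is standard normal, and $U_j=\sigma_jZ_j+V_j$. Also $\Gamma^\top\Gamma=I_d$, $|H|\le M$, $|V_j|\le M$ and $1/M\le\sigma_j\le M$.

**(C2)** $m\in\mathcal M$, $|m(x)|\le M(1+|x|)^M$, $|g|\le M$, $E(\varepsilon\mid X,H)=0$ and $E\varepsilon^2\le M$.

**(C3)** $H$ has a Lebesgue density and no row of $\Gamma$ is zero. After deletion of any one row, there remain two disjoint sets of $d$ linearly independent rows.

**(C4)** $\Gamma_{-S}$ has rank $d$ for every $S\in\mathcal S$.

The condition $\Gamma^\top\Gamma=I_d$ is a normalization. A design is a tuple $(\Gamma,\pi,\Sigma,\nu)$, where $\nu$ is the law of $V$, and laws carry the weak topology. Constants $c,C>0$ may change from line to line and are uniform over $\Theta_0$. Functions may be complex valued. We write $\langle\omega\rangle=1+|\omega|$, and $\phi_\Sigma$ for the $N(0,\Sigma)$ density.

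Let $L=\ker\Gamma^\top$. By (C3), deleting any two rows of $\Gamma$ leaves rank $d$. Hence *any two coordinates are linearly independent functionals on $L$.*

### A.2. Preliminary lemmas

**Lemma A.1.** *Let $\psi$ be the characteristic function of a real variable bounded by $M$, and let $T\ge1$.*

*(a) $\int_{\mathbb R}T(t^2+T^2)^{-1}\log(1/|\psi(t)|)\,dt\le2\pi MT$. In particular, $\int_{-T}^T\log(1/|\psi|)\le4\pi MT^2$.*

*(b) If $G$ is entire and $t\in[-T,T]$, then $|G(t)|\le e^{16MT\log(2T)}\max_{|z-t|=1}|\psi(z)G(z)|$.*

*Proof.* The function $e^{iMz}\psi(z)$ has modulus at most one in the upper half-plane, and at least $e^{-2MT}$ at $iT$. The Poisson inequality gives (a).

For (b), let $J(r)$ be the mean of $\log|\psi|$ on the circle $|z-t|=r$. It is convex in $\log r$, and $J(r)\le Mr$. On $|z-t|\le2T$, the function $2MT-\log|\psi|$ is nonnegative and superharmonic, and it equals $2MT$ at zero. The Poisson kernel at zero is at least $1/3$, so $J(2T)\ge-4MT$.

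The slope of $J$ in $\log r$ between $2T$ and $2eT$ is therefore at most $10MT$. Convexity gives $J(1)\ge-16MT\log(2T)$. Finally, $\log|G(t)|$ is at most the mean of $\log|\psi G|-\log|\psi|$ on $|z-t|=1$. ∎

Write each frequency as $\xi=\xi_\omega+v$, where

$$\omega=\Gamma^\top\xi,\qquad \xi_\omega=W(\Gamma^\top W)^{-1}\omega,\qquad v\in L.$$

Then $d\xi=d\omega\,dv$ and $\xi^\top\Sigma\xi=Q(\omega)+v^\top\Sigma v$, with $Q(\omega)=\xi_\omega^\top\Sigma\xi_\omega$. By (C4), there is $\epsilon_0>0$ such that

$$|\xi_{-S}|\ge c|\omega|\qquad\text{whenever }S\in\mathcal S\text{ and }|v|\le\epsilon_0|\omega|. \tag{A.1}$$

Put $F_\omega(v)=F(\xi_\omega+v)$ and $\lambda(\omega)=\|F_\omega\|_{L_2(L)}$. For $N\in\mathcal N$ we have $\|N\|^2=(2\pi)^{-p}\int|R|^2\lambda^2d\omega$, so $\mathcal N$ is closed.

**Lemma A.2.** *Let $B_\omega=\{v\in L:|v|\le\langle\omega\rangle^{2/3}\}$. Then*

$$\lambda(\omega)\ge\|F_\omega\|_{L_2(B_\omega)}\ge\exp\{-Q(\omega)/2-C\langle\omega\rangle^{4/3}\}. \tag{A.2}$$

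*For derivatives along $L$,*

$$|\partial^\beta F_\omega(v)|\le C_\beta e^{-Q(\omega)/2-c|v|^2},\qquad \|\partial^\beta F_\omega\|\le C_\beta\langle\omega\rangle^{|\beta|}\lambda(\omega). \tag{A.3}$$

*Proof.* We have $F_\omega(v)=e^{-Q(\omega)/2-v^\top\Sigma v/2}\prod_j\psi_j(\xi_{\omega,j}+v_j)$, where $\psi_j$ is the characteristic function of $V_j$. If $v$ is uniform on $B_\omega$, each $v_j$ has density at most $C\langle\omega\rangle^{-2/3}$. By Lemma A.1(a), the mean of $\log(1/|\psi_j(\xi_{\omega,j}+v_j)|)$ is at most $C\langle\omega\rangle^{4/3}$. The same bound holds for $v^\top\Sigma v$. Jensen's inequality gives (A.2).

The first bound in (A.3) follows by differentiation. For the second, $e^{Q(\omega)/2}F_\omega$ is the Fourier transform on $L$ of a function $k_\omega$. This function is a normal density convolved with a complex measure of variation at most one, supported in a fixed ball. Thus $|k_\omega(z)|\le Ce^{-c|z|^2}$, and

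$$\big\||z|^{|\beta|}k_\omega\big\|\le\langle\omega\rangle^{|\beta|}\|k_\omega\|+C_\beta e^{-c\langle\omega\rangle^2}.$$

By (A.2), the last term is at most $C_\beta\|k_\omega\|$. ∎

We next construct an operator that annihilates $\mathcal Mf$. A mixed difference of $m\in\mathcal M$ in a set of variables $A\notin\mathcal S$ vanishes. Inclusion–exclusion therefore gives the anchored decomposition [9]

$$m(x)=\sum_{S\in\mathcal S}c_S\,m(x_S,y_{-S})\quad\text{for all }x,y,\qquad c_S=\sum_{A\in\mathcal S,\,A\supseteq S}(-1)^{|A|-|S|}. \tag{A.4}$$

Let $\chi$ be the $N(0,I/(2M^2))$ density in the coordinates outside $S$. Define

$$T_Su(x)=\int\kappa_S(x,y)u(x_S,y)\,dy,\qquad \kappa_S(x,y)=\frac{\chi(y)f(x)}{f(x_S,y)},\qquad D=I-\sum_{S\in\mathcal S}c_ST_S.$$

By (A.4), a function $u\in L_2$ satisfies $Du=0$ if and only if $u/f\in\mathcal M$.

To bound the kernel, write $f=\phi_\Sigma P$, where

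$$P(x)=E\exp(\mu^\top\Sigma^{-1}x-\mu^\top\Sigma^{-1}\mu/2),\qquad \mu=\Gamma H+V.$$

Since $\mu$ is bounded, $|\nabla\log P|\le C$ on $\mathbb R^p$. There is also $c_0>0$ such that $P(x)/2\le|P(x+is)|\le P(x)$ for $|s|\le c_0$. The normal factors in $x_S$ cancel in $\kappa_S$. Hence $\kappa_S$ is holomorphic for imaginary parts smaller than some constant, and there

$$|\kappa_S(x,y)|\le C\exp\{-c|\operatorname{Re}x_{-S}|^2-c|\operatorname{Re}y|^2\}. \tag{A.5}$$

By Cauchy's formula, every derivative obeys a bound of the same form. In particular, $D$ is bounded on $L_2$.

Call $u$ *strip bounded* if it extends holomorphically to a fixed strip and $\|u(\cdot+is)\|\le C$ throughout that strip. By (A.5), $T_S$ and its adjoint preserve this property. Plancherel's theorem shows that a strip bounded function satisfies

$$\int|\mathcal Fu(\xi)|^2e^{c|\xi|}d\xi\le C. \tag{A.6}$$

**Lemma A.3.** *For $N\in\mathcal N$, $S\in\mathcal S$ and every multi-index $\alpha$,*

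$$\|x^\alpha T_SN\|+\|\partial^\alpha T_SN\|\le C_\alpha\|N\|.$$

*Proof.* By density, we may take $R$ bounded with compact support. Consider an operator $u\mapsto\int k(x,y)u(x_S,y)dy$ whose kernel and its $y$-derivatives obey bounds of the form (A.5). Sobolev duality in $y$, followed by integration in $x$, bounds the norm of its output by $C_l\|\langle\xi_{-S}\rangle^{-l}\mathcal Fu\|$, for every $l$.

The function $\partial^\alpha T_SN$ is a finite sum of such operators applied to derivatives of $N$.

For the weights, (C4) provides for each $j\in S$ a vector $v\in L$ whose restriction to $S$ is the $j$th unit vector. Then $x_j=v^\top(x_S,y)-v_{-S}^\top y$. Hence $x^\alpha T_SN$ is a finite sum of such operators applied to $N$ times products of forms $v^\top x$ with $v\in L$. The transforms of these products are combinations of the functions $R(\omega)\partial^\beta F_\omega$.

It therefore suffices to prove, for all $k$ and $\beta$, that

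$$\big\|\langle\xi\rangle^k\langle\xi_{-S}\rangle^{-k-|\beta|}\partial^\beta F_\omega\big\|_{L_2(L)}\le C_{k,\beta}\lambda(\omega).$$

On $|v|\le\epsilon_0|\omega|$, the weight is at most $C\langle\omega\rangle^{-|\beta|}$ by (A.1), and the second bound in (A.3) applies. On the complement, the first bound in (A.3) gives a norm of at most $Ce^{-Q(\omega)/2-c|\omega|^2}$. This is at most $C\lambda(\omega)$ by (A.2). ∎

### A.3. Proof of Theorem 2.1

**Part (i).** Let $N\in\mathcal N$ satisfy $DN=0$, and put $a=N/f$.

*Step 1: a representation of $a$.* We have $N=\sum c_ST_SN$ and $T_SN=a_S(x_S)f$, with $a_Sf\in L_1$ by Lemma A.3. The errors outside $S$ are independent of $(H,X_S)$. Therefore

$$|\mathcal F(a_Sf)(\xi)|\le\|a_Sf\|_1\,e^{-c|\xi_{-S}|^2}.$$

Restrict this bound to $v\in B_\omega$ and use (A.1) and (A.2). This gives $|R(\omega)|e^{-Q(\omega)/2}\le Ce^{-c|\omega|^2}$, with $C$ depending on $N$.

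Thus $N=\nu*N_1$, where $\mathcal FN_1=R(\omega)e^{-\xi^\top\Sigma\xi/2}$ has Gaussian decay. Both $N_1$ and $N$ are entire.

For $v\in L$, we have $(\partial_v+v^\top\Sigma\xi)\mathcal FN_1=0$. Equivalently, $N_1/\phi_\Sigma$ is constant in the direction $\Sigma v$. Since $\Sigma L=\ker W^\top$, we get $N_1(x)=\phi_\Sigma(x)G(W^\top x)$ with $G$ entire. The density $f$ has the same representation, with a function $G_0$ that is positive on $\mathbb R^d$.

Put $\rho=G/G_0$. For real $x$ and $t$, $v\in L$ and $s=W^\top x$, we obtain

$$a(x+t\Sigma v)=\frac{\int e^{tu^\top v}\rho(s-W^\top u)\,B_x(du)}{\int e^{tu^\top v}B_x(du)}. \tag{A.7}$$

Here $B_x(du)=e^{u^\top\Sigma^{-1}x-u^\top\Sigma^{-1}u/2}G_0(s-W^\top u)\,\nu(du)$ has a positive continuous density with respect to $\nu$.

*Step 2: $a$ is entire.* Fix $z\in\mathbb C^p$ and $S\in\mathcal S$, and let $q_j$ be the density of $U_j$, which is entire. The Fourier transform of $y\mapsto f(z_S,y)$ is

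$$\prod_{j\notin S}\mathcal Fq_j(\xi_j)\int e^{i\xi_{-S}^\top\Gamma_{-S}h}\prod_{j\in S}q_j(z_j-\gamma_j^\top h)\,\pi(dh).$$

The product inside the integral is nonzero $\pi$-almost everywhere, by (C3). Since $\Gamma_{-S}$ has rank $d$, the transform is not identically zero. The real analytic function $y\mapsto f(z_S,y)$ thus vanishes only on a null set.

Choose a real $y$ with $f(z_S,y_{-S})\ne0$ for all $S\in\mathcal S$. Identity (A.4) for $a$ extends from real $x$ to an identity of meromorphic functions. Its right side is holomorphic near $z$. Hence $a$ is entire.

*Step 3: $a$ is an index function.* Let $\theta(t)$ denote (A.7). By Step 2 it is entire in $t$, and (A.7) shows that it is bounded on the real axis. We use three classical facts [10].

1. An entire quotient of entire functions of exponential type has exponential type.
2. If $\theta$ has exponential type and $\int(1+t^2)^{-1}\log^+|\theta(it)|\,dt<\infty$, its indicator $\iota(\varphi)=\limsup_{r\to\infty}r^{-1}\log|\theta(re^{i\varphi})|$ equals $\iota(0)\cos\varphi$ in the right half-plane and $\iota(\pi)|\cos\varphi|$ in the left.
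3. An entire function of exponential type zero that is bounded on a line is constant.

The first fact applies to (A.7). On the imaginary axis, the numerator is bounded and the denominator is a multiple of the characteristic function of a bounded variable. Lemma A.1(a) then verifies the hypothesis of the second fact. Boundedness on the real axis gives $\iota(0)\le0$ and $\iota(\pi)\le0$, so $\theta$ has type zero and is constant. Consequently $a(x)=A(W^\top x)$, with $A$ real analytic.

*Step 4: $A$ is a polynomial.* We use the differentiation argument for ridge functions [5]. Given $e\in\mathbb R^d$, (C4) provides vectors $w^S$ that vanish on $S$ and satisfy $W^\top w^S=e$. By (A.4), the operator $\prod_{S\in\mathcal S}\partial_{w^S}$ annihilates $a$. Thus $\partial_e^{|\mathcal S|}A=0$ for every $e$, and $A$ is a polynomial of degree less than $|\mathcal S|$. The same argument bounds the degree of every member of $\mathcal K$, so $\mathcal K$ is finite dimensional.

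*Step 5: non-normal coordinates do not occur.* Let $v\in L$ have no zero coordinate. Let $u^v_j$ be the upper endpoint of the support of $V_j$ if $v_j>0$, and the lower endpoint otherwise. As $t\to\infty$, the normalized measure $e^{tu^\top v}B_x(du)$ concentrates at $u^v$. Hence (A.7) gives

$$A(s)=\rho(s-W^\top u^v)\quad\text{for all }s.$$

Fix $j$. Since coordinates are pairwise independent on $L$, some vector in $L$ has its $j$th coordinate as its only zero. Perturbing it gives two vectors in $L$ whose signs differ only at $j$. It follows that $A$ has the period $\ell_j\gamma_j/\sigma_j^2$, where $\ell_j$ is the diameter of the support of $V_j$.

A polynomial with a nonzero period is constant in that direction. So $\partial a/\partial x_j=0$ whenever $\ell_j>0$, and $a\in\mathcal K$.

*The converse.* A member of $\mathcal K$ is a polynomial in forms $(We)^\top x$ for which $\Gamma e$ is supported on the coordinates with degenerate $V_j$. For such $e$, we have $\partial_{We}F=(-e^\top\omega+ic_e)F$ with a constant $c_e$. Differentiation in the direction $We$ therefore preserves the form $R(\omega)F$. Starting from $f\in\mathcal N$, we get $\mathcal Kf\subseteq\mathcal N$.

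**Part (ii).** We prove that, uniformly over $\Theta_0$,

$$\inf_{a\in\mathcal K}\|N-af\|\le C\|DN\|\qquad(N\in\mathcal N). \tag{A.8}$$

This implies (ii), since $D$ is bounded and annihilates $\mathcal Mf\cap L_2$.

Suppose (A.8) fails. There are then designs in $\Theta_0$, indexed by $i$, that converge in $\Theta_0$, and unit vectors $N_i\in\mathcal N_i$ orthogonal to $\mathcal K_if_i$ with $\|D_iN_i\|\to0$. Adjoin an orthonormal basis of $\mathcal K_if_i$. Each of the resulting $\dim\mathcal K+1$ sequences satisfies

$$u_i=\sum_Sc_ST_{S,i}u_i+o(1)\quad\text{in }L_2.$$

By Lemma A.3 and Rellich's theorem, along a subsequence they all converge in $L_2$. The limits are orthonormal.

Each limit $u$ lies in $\mathcal N$. Indeed, write $\mathcal Fu_i=R_i(\Gamma_i^\top\xi)F_i(\xi)$. By (A.2), $R_i$ is bounded in $L_2$ on compact sets, so it has a local weak limit $R$ along a subsequence. Since $\Gamma_i\to\Gamma$ and $F_i\to F$ locally uniformly, $\mathcal Fu=R(\Gamma^\top\xi)F(\xi)$.

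The kernels of $T_{S,i}$ converge pointwise under the common bound (A.5), so $Du=0$. Part (i) now places $\dim\mathcal K+1$ orthonormal functions in $\mathcal Kf$, a contradiction. ∎

### A.4. Proof of Theorem 4.1

The space $\mathcal N$ depends on the unknown design. The next lemma shows that a good fit to the covariate density is enough to locate it.

**Lemma A.4.** *Let the true design belong to $\Theta_0$, and let a candidate satisfy $\|f'-f\|\le\delta$. Put $N'=b'f'$ and $\ell=1+\log^+(1/\delta)$. Then*

$$\operatorname{dist}(N',\mathcal N)\le C\delta\exp(C\ell^{2/3}).$$

*Proof.* We may assume that $\delta$ is small, because $\|N'\|\le C$. Write $s\lessapprox t$ for $s\le Ce^{C\ell^{2/3}}t$.

Both densities have Gaussian tails. Splitting the integral at $|x|=C\sqrt\ell$ gives $\int|f'-f|e^{|x|}dx\lessapprox\delta$. Thus the covariance matrices of $X$ differ by $\lessapprox\delta$. Moreover, $\Delta=\mathcal F(f'-f)$ satisfies

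$$|\Delta(\xi)|\lessapprox\min\{\delta,e^{-c|\operatorname{Re}\xi|^2}\}\qquad(|\operatorname{Im}\xi|\le1). \tag{A.9}$$

*Reduction to equal loadings.* The matrix $\Lambda=\Gamma\operatorname{cov}(H)\Gamma^\top$ agrees with $\operatorname{cov}(X)$ off the diagonal, and likewise for $\Lambda'$. For each $j$, (C3) gives disjoint sets $A,B$ of size $d$, not containing $j$, with $\Lambda_{AB}$ invertible. Then $\Lambda'_{AB}$ is also invertible. Both matrices have rank $d$, so both obey

$$\Lambda_{jj}=\Lambda_{jB}\Lambda_{AB}^{-1}\Lambda_{Aj}.$$

Hence $\|\Lambda'-\Lambda\|\lessapprox\delta$, and the eigenvalues of $\operatorname{cov}(H')$ are bounded below. The identity

$$(I-\Gamma\Gamma^\top)(\Lambda'-\Lambda)\Gamma'=(I-\Gamma\Gamma^\top)\Gamma'\operatorname{cov}(H')$$

now gives $\|(I-\Gamma\Gamma^\top)\Gamma'\|\lessapprox\delta$. Replacing $\Gamma'H'$ by its projection on the columns of $\Gamma$ changes $f'$ and $N'$ by $\lessapprox\delta$ in $L_2$, and preserves (A.9). We may therefore assume that $\Gamma'=\Gamma$ and $\mathcal FN'=R'(\omega)F'(\xi)$, with $|R'|\le M$.

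*Comparison of the error transforms.* Fix $|\omega|\le C_0\sqrt\ell$ and write $\omega=te$ with $|e|=1$. For $v_1,v_2\in L$ and $z\in\mathbb C$, put $\eta_k=\xi_\omega+v_k+(z-t)\Gamma e$, so that $\Gamma^\top\eta_k=ze$. Define the entire function

$$G(z)=F'(\eta_1)F(\eta_2)-F'(\eta_2)F(\eta_1).$$

Let $\psi$ be the characteristic function of $e^\top H'$. The characteristic function of the true $H$ cancels, and we get

$$\psi(z)G(z)=\Delta(\eta_1)F(\eta_2)-\Delta(\eta_2)F(\eta_1).$$

For $|z-t|=1$, we have $|F(\eta_k)|\le\exp\{-Q(\omega)/2+C\langle\omega\rangle-c|v_k|^2\}$. Lemma A.1(b) and (A.9) therefore give

$$|G(t)|\lessapprox e^{-Q(\omega)/2}\Big[\min\{\delta,e^{-c|v_1|^2}\}e^{-c|v_2|^2}+\min\{\delta,e^{-c|v_2|^2}\}e^{-c|v_1|^2}\Big].$$

By Lagrange's identity,

$$\lambda(\omega)^2\operatorname{dist}(F'_\omega,\mathbb CF_\omega)^2=\frac12\iint|G(t)|^2\,dv_1dv_2\lessapprox\delta^2e^{-Q(\omega)}.$$

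Here $F'_\omega(v)=F'(\xi_\omega+v)$. Since $\langle\omega\rangle^{4/3}\le C\ell^{2/3}$, (A.2) yields $\operatorname{dist}(F'_\omega,\mathbb CF_\omega)\lessapprox\delta$.

For $|\omega|>C_0\sqrt\ell$, use instead $\|F'_\omega\|\le Ce^{-c|\omega|^2}$, with $C_0$ large. Projecting separately for each $\omega$, we conclude that

$$\operatorname{dist}(N',\mathcal N)^2\le C\int\operatorname{dist}(F'_\omega,\mathbb CF_\omega)^2d\omega\lessapprox\delta^2.\qquad∎$$

*Proof of Theorem 4.1.* Let $\delta^2$ be $1/n$ plus the value of (3) at the truth. Since $EY^2\le C$,

$$E\delta^2\le C\tau_n^p/n. \tag{A.10}$$

Primes now denote the selected candidate, and $\lessapprox$ hides a factor $C\exp\{C(\log n)^{2/3}\}$. Its transforms in (3) are within $2\delta$ of the true ones in $L_2(|\xi|\le\tau_n)$. Gaussian decay of $\mathcal Ff$ and $\mathcal Ff'$ then gives $\|f'-f\|\le C\delta$.

Put $u=b'f'-bf$ and

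$$e=u+(m'-m)f=(m'+b')f'-(m+b)f+m'(f-f').$$

Splitting at $|x|=C\sqrt{\log n}$ gives $\|m'(f-f')\|\lessapprox\delta$. Consequently,

$$\|\mathcal Fe\|_{L_2(|\xi|\le\tau_n)}\lessapprox\delta,\qquad\|e\|\le C,\qquad De=Du.$$

The function $u$ is strip bounded, and so is $w=D^*Du$. By (A.6), $\|\mathcal Fw\|_{L_2(|\xi|>\tau_n)}\le C/n$. Separating low and high frequencies,

$$\|Du\|^2=\langle w,e\rangle\lessapprox\|w\|\,\delta+1/n\lessapprox\|Du\|\,\delta+\delta^2.$$

Thus $\|Du\|\lessapprox\delta$. This step removes $m$ without using any smoothness of it.

By Lemma A.4, $u$ is within $\lessapprox\delta$ of $\mathcal N$. Applying (A.8) to its projection gives $a\in\mathcal K$ with $\|u-af\|\lessapprox\delta$. We may take $a$ real and $\|af\|\le C$. Since $|b'|\le M$, the function

$$u_1=(b'-b-a)f=u-af+b'(f-f')$$

satisfies $\|u_1\|\lessapprox\delta$.

The polynomial $a$ has bounded degree and bounded coefficients. The lower bound on $|P(x+is)|$ shows that $b$ and $b'$ are bounded by $2M$ on a fixed strip. Hence $u_1$ is strip bounded, and (A.6) gives

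$$\sup|u_1|\le C\int|\mathcal Fu_1|\le C\tau_n^{p/2}\|u_1\|+C/n\lessapprox\delta.$$

Squaring and using (A.10) completes the proof. ∎

### A.5. Proof of Theorem 4.2

In all the models below, let $Y=\pm(1+|X|)$, with sign probabilities chosen so that $E(Y\mid X,H)=m(X)+g(H)$. This is possible for large $n$, and (C2) holds for large $M$. The joint density of $X$ and the sign of $Y$ is $\frac12\{f\pm(m+b)f/(1+|x|)\}$. It therefore suffices to show that

$$\|f_n-f\|_1+\|(m_n+b_n)f_n\|_1=o(1/n). \tag{A.11}$$

Write $\pi(h)$ for the density of $H$.

(i) Center the normal errors, without loss of generality. Put $k(h)=\Gamma^\top Wh-\frac{d}{dh}\log\pi(h)$. Integration by parts gives $E\{k(H)\mid X=x\}=W^\top x$. Take

$$m_n(x)=-\epsilon W^\top x,\qquad g_n=\epsilon k\,1\{|\epsilon k|\le1/2\}.$$

Since $|k(h)|\le C(1-h^2)^{-2}$, the left side of (A.11) is at most

$$\epsilon\int|k|\,1\{|\epsilon k|>1/2\}\,\pi\,dh\le C\exp(-c/\sqrt\epsilon).$$

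Choose $\epsilon=c_1(\log n)^{-2}$ with $c_1$ small.

(ii) Define $I_t(x)=\int e^{it\gamma_1h}q(x-\Gamma h)\pi(h)\,dh$. Cauchy's estimates give $\|\pi^{(l)}\|_\infty\le C^{l+1}(l!)^2$. The $l$th derivatives of $q$ have $L_1$ norm at most $C^{l+1}l!$. Integrating by parts $\lfloor c\sqrt{|t|}\rfloor$ times yields $\|I_t\|_1\le Ce^{-c\sqrt{|t|}}$.

Let $t=C_1(\log n)^2$ and $\epsilon=t^{-s-1}$. Take

$$1+\zeta_n(u)=\frac{1+\epsilon\cos(tu)}{z_n},\qquad g_n(h)=\epsilon\cos(t\gamma_1h),\qquad m_n(x)=-\frac{\epsilon^2}{2}\cos(tx_1).$$

The normalizing constant is $z_n=1+O(e^{-ct^2})$, and the derivative bounds in the theorem hold. The product formula for cosines gives

$$z_nf_n=f+\epsilon\operatorname{Re}(e^{itx_1}I_{-t}),$$

$$z_nb_nf_n=\frac{\epsilon^2}{2}\cos(tx_1)f+\epsilon\operatorname{Re}I_t+\frac{\epsilon^2}{2}\operatorname{Re}(e^{itx_1}I_{-2t}).$$

The leading term is cancelled by $m_n$, so (A.11) holds for large $C_1$. The distance of $m_n$ from the constants is of order $\epsilon^2\asymp(\log n)^{-4s-4}$. ∎

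### A.6. Proof of Theorem 5.1

By Theorem 4.1, there is a random constant $c_*$ with $\sup_{\mathcal C}|\widehat b-b-c_*|=O_p(r_n)$. The difference of the two estimators is the same linear procedure applied to the values $b(X_i)-\widehat b(X_i)$. Least squares reproduces constants and contracts the empirical norm, which gives (i). Weights that sum to zero remove $c_*$, which gives (ii). ∎
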